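# Two Labeled Comparisons per Training User Suffice for Few-Shot Personalization of Bounded Low-Rank Rewards under Logistic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In a personalized reward model, users share a representation and differ in $K$ weights. Existing distribution-free guarantees for noisy preferences ask each training user for enough comparisons to fit these weights. We show that **two labeled comparisons per training user suffice**.

Our benchmark is the logistic loss of the best model in a finite family $\mathcal M$ of rank-$K$ models with bounded scores. The population is arbitrary and need not follow any model. The learner also sees unlabeled queries from each training user's query distribution. For fixed accuracy and score bound, $O(K\log|\mathcal M|)$ training users let a new user match the benchmark from $\tilde O(K^2)$ comparisons. For convex combinations of $K$ prototypes, as in the PAL framework, $O(K)$ comparisons suffice, and all three counts are optimal in order. General rank-$K$ models can require $K\cdot2^{\Omega(\sqrt{\log K})}$ comparisons.

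These learners are improper, and we do not show that they are efficient. For linear scores under a known, shared, finitely supported query distribution, we give a polynomial-time algorithm. It asks each new user for $O(K)$ comparisons and matches the benchmark on average over the first $O(K)$ new users.

## 1 Introduction

People disagree about which outputs of a generative model are best. The PAL framework (Chen et al., 2025) models this by giving each user a convex combination of $K$ shared prototypes. A new user then has only $K$ weights to learn. In a linear setting, Chen et al. prove an excess risk of $\tilde O(\sqrt{K/m})$ for new users, when there are many training users and every user answers $m$ comparisons.

Such a guarantee needs $m\gtrsim K$ answers from each training user, and the number of these users grows with the size of the shared model. It says nothing about a large crowd in which everyone answers very little. For noisy data, the results known to us that use such crowds rely on linear responses or on strong distributional assumptions (Section 4).

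> **Goal:** Decide whether users who each answer a constant number of comparisons can pay the whole cost of learning the shared model, for any architecture and any population.

**Our Contributions.** The upper bounds below concern logistic loss and bounded scores. The asymptotic notation treats the accuracy and the score bound as constants.

1. For any finite family $\mathcal M$ of rank-$K$ models, we show that **two answers and some unlabeled queries from each of $O(K\log|\mathcal M|)$ users** reduce the cost for a new user to $\tilde O(K^2)$ comparisons (Theorem 1). In the well-specified case, the same counts allow unknown, user-specific Lipschitz link functions (Corollary 1).

2. For prototype models and norm-bounded linear heads, **$O(K)$ comparisons suffice** (Theorem 2). The hidden constant is exponential in the score bound and in the inverse square root of the accuracy. For prototype models, the answers per training user, the number of training users and the answers per new user are all optimal in order (Theorem 4).

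3. General rank-$K$ models can require $K\cdot2^{\Omega(\sqrt{\log K})}$ comparisons (Theorem 5). In this regime, **prototypes are provably easier to personalize than unrestricted low-rank models**.

4. For linear scores under a known, shared, finitely supported query distribution, we give a **polynomial-time algorithm** that updates its representation as new users arrive (Theorem 3).

**Background.** In the Bradley–Terry–Luce (BTL) model, a user with reward difference $s$ between two outputs prefers the first ($y=1$) with probability $1/(1+e^{-s})$. Otherwise $y=-1$. The logistic loss splits as

$$\ell(ys):=\log(1+e^{-ys})=A(s)-\tfrac12ys,\qquad A(s):=\log\big(2\cosh(s/2)\big).\tag{1}$$

Here $A$ is convex, $A'(0)=0$, $|A'|\le\frac12$ and $A''\le\frac14$.

Two answers per user reveal only the first and second moments of the answers. If mean answers were linear in the scores, the second moments would have rank at most $K$, and principal component analysis would find the representation. Under BTL they can have full rank, and different models can produce identical moments. Our learners therefore make no attempt to identify the model.

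## 2 Personalized Reward Modeling from Two Answers per User

A *query* $x$ consists of a context and two outputs, and lies in a countable set $\mathcal X$. A *user* is a distribution on $\mathcal X\times\{\pm1\}$. A *population* $\eta$ is a distribution over users. Different users may have different query distributions.

Fix $B\ge1$. A *model* $S$ is a nonempty set of score functions $s:\mathcal X\to[-B,B]$. It contains the reward differences available to users once the shared parameters are fixed.

**Low-rank models.** A model has *rank $K$* if its span has dimension at most $K$.

**Prototype models.** A model is a *$K$-prototype model* if it lies in the convex hull of $K$ functions $\mathcal X\to[-B,B]$. Such a model has rank $K$.

With bounded scores, PAL-B and linear PAL-A are $K$-prototype models, because their scores are affine in the user's weights. PAL-A with a nonlinear embedding into $\mathbb R^d$ has rank $d+1$, as one sees by expanding the squared distances.

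The learner knows a finite family $\mathcal M$ of at least two models. For a network stored in finite precision, $\log|\mathcal M|$ is at most the number of bits in the shared parameters. Logarithms are natural unless marked otherwise.

### 2.1 Learning from sparse feedback

We draw $N$ training users and one new user independently from $\eta$. Each produces $n+1$ i.i.d. pairs $(x,y)$, and the learner sees all the queries. It sees **only the first two answers of each training user**, and the first $n$ answers of the new user. It then outputs a probability $\hat p$ that the new user's last answer is $+1$.

If all users share a query distribution, the unanswered training queries can be replaced by any independent sample from it. Otherwise they cannot be dropped (Proposition 1).

### 2.2 Generalization to *unseen* users

The benchmark knows the best model and the best score for every user:

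$$\mathrm{OPT}(\eta):=\min_{S\in\mathcal M}\ \mathbb E_{u\sim\eta}\ \inf_{s\in S}\ \mathbb E_{(x,y)\sim u}\,\ell(ys(x)).$$

The learner's loss is $-\log\hat p$ if the last answer is $+1$, and $-\log(1-\hat p)$ otherwise. Its *excess risk* is its expected loss minus $\mathrm{OPT}(\eta)$. The learner may be improper, meaning that its predictions need not come from a model in $\mathcal M$.

## 3 Sample Complexity for Learning Rewards from Two Answers per User

Throughout, $\varepsilon\in(0,1)$, and $c$ denotes a sufficiently large absolute constant. The proofs are in Appendix A.

### 3.1 Theoretical guarantees

**Generalization for low-rank models.** Our main result makes the cost for a new user polynomial in $K$ and independent of $\mathcal M$.

**Theorem 1.** *(**Low-rank generalization**) Suppose every model in $\mathcal M$ has rank $K$, and*

$$N\ge\frac{cB^4K\log|\mathcal M|}{\varepsilon^4},\qquad n\ge\frac{cB^4K^2}{\varepsilon^5}\log^2\frac{2BK}{\varepsilon}.$$

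*Then some learner has excess risk at most $\varepsilon$ for every population.*

The proof places the new user in an imaginary cohort of $\tilde O(K)$ users. The second moments assign each score function a code of $O(K)$ bits. Two rank-$K$ explanations of the cohort that have the same codes turn out to have nearly the same correlation with its answers. By Eq. (1), the answers affect the loss only through this correlation.

The cohort's codes, $\tilde O(K^2)$ bits in all, are therefore enough to predict well. The cohort is never observed. The new user's own answers make up for the missing bits.

PAL also allows each user a different unknown link function. The same sample sizes cover this case when the model is well specified and the links are Lipschitz.

**Corollary 1.** *(**Unknown links**) Under the conditions of Theorem 1, some learner has the following property. Suppose that, for some $S\in\mathcal M$, every user satisfies $\Pr_u(y=1\mid x)=h_u(s_u(x))$. Here $s_u\in S$, the link $h_u:[-B,B]\to[0,1]$ is nondecreasing and $1$-Lipschitz, and both are measurable in $u$. Then, at the new user's last query $x$,*

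$$\mathbb E\big(\hat p-h_u(s_u(x))\big)^2\le\varepsilon.$$

**Generalization for prototype models.** Convex combinations allow a linear dependence on $K$.

**Theorem 2.** *(**Prototype generalization**) Suppose every model in $\mathcal M$ is a $K$-prototype model, and*

$$N\ge cB^4K\log|\mathcal M|/\varepsilon^4,\qquad n\ge K\exp(cB/\sqrt\varepsilon).$$

*Then some learner has excess risk at most $\varepsilon$ for every population. The same holds if every model consists of scores $\langle w,\phi(x)\rangle$ with $\|w\|_2\le B$, for a model-specific map $\phi$ into the unit ball of $\mathbb R^K$.*

For fixed $B$ and $\varepsilon$, a new user needs $O(K)$ comparisons, as in Chen et al. (2025). Each training user now answers two. Theorem 1 also applies to these models, and is the better bound for very small $\varepsilon$.

### 3.2 An efficient algorithm for linear scores

Suppose that all users share a known query distribution $\mu$ on a finite set $\mathcal X$. Suppose also that scores are linear in known features $\phi(x)\in\mathbb R^D$. Linear PAL-A has this form, with quadratic features.

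We whiten the features so that $\mathbb E_\mu\phi\phi^\top=I$, and identify each score with its coefficient vector. Let $\bar A(s):=\mathbb E_\mu A(\langle s,\phi(x)\rangle)$. We serve $T$ new users in turn, with $\gamma:=\varepsilon/(KB^2)$ and $\alpha:=\sqrt{\varepsilon/(KT)}$.

- **Spectral step.** Average $y_1y_2\,\phi(x_1)\phi(x_2)^\top$ over the training users and symmetrize, to get $\hat C$. Let $P$ project onto its top $\min(n,D)$ eigenvectors. Set $M_1=0$.
- For each new user $t=1,\dots,T$:
  - **Summarize.** Let $\hat a_t$ be the average of $yP\phi(x)$ over the user's $n$ answers. Set $\hat R_t(s):=\bar A(s)-\frac12\langle\hat a_t,s\rangle$.
  - **Personalize.** If $\|\hat a_t\|^2>1/\varepsilon$, set $s_t=g_t=0$. Otherwise let $v$ minimize $\hat R_t(M_t^{1/2}v)+\gamma\|v\|^2$, and set $s_t=M_t^{1/2}v$ and $g_t=\nabla\hat R_t(s_t)$.
  - **Update.** Let $M_{t+1}$ be the Frobenius projection of $M_t+\alpha g_tg_t^\top$ onto $\{M\succeq0:\operatorname{tr}M\le1\}$.

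**Theorem 3.** *(**Continual personalization**) In this setting, let $\mathrm{OPT}$ be the infimum over all rank-$K$ models of linear scores bounded by $B$. Suppose*

$$n\ge B^2K/\varepsilon^2,\qquad T\ge B^4K/\varepsilon^5,\qquad N\ge D^2n^2.$$

*Then the expected logistic loss of $s_t$ on user $t$, averaged over $t\le T$, is at most $\mathrm{OPT}+5\varepsilon$.*

The algorithm needs only eigendecompositions and smooth, strongly convex minimizations. At the stated sample sizes, its running time is polynomial in $|\mathcal X|,D,K,B$ and $1/\varepsilon$. Among the sample sizes, only $N$ depends on $D$. Freezing $M_t$ at a uniformly random $t\le T$ gives the same expected guarantee to every later user.

### 3.3 Lower bounds

Call a population *well specified* if all its users follow BTL with scores from a single model in $\mathcal M$.

**Theorem 4.** *(**Optimality for prototypes**) In each case below, there is a family of $K$-prototype models with $B=1$ on which every learner has excess risk at least $0.05$ for some well-specified population.*

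*(a) Training users give one answer instead of two, $K=2$, and $N,n$ are arbitrary.*

*(b) $K\ge4$ is a power of two, $n\le K/4$, and $N$ is arbitrary.*

*(c) $K$ is even, and for some integer $d$ we have $n\le d/40$ and $N\le K^2d/160$. The family has $\log|\mathcal M|\le Kd/2$.*

By (c), any guarantee in which $n$ is independent of $\mathcal M$ needs $N=\Omega(K\log|\mathcal M|)$. So Theorem 2 is optimal in all three counts, for fixed $B$ and fixed $\varepsilon<0.05$. It does not extend to all low-rank models.

**Theorem 5.** *(**Low rank is harder than prototypes**) There is an absolute constant $\varepsilon_0>0$ such that the following holds for infinitely many $K$. There is a family of rank-$K$ models with $B=8$ on which, for any $N$ and any*

$$n\le\tfrac18K\cdot2^{\sqrt{(\log_2K)/5}},$$

*every learner has excess risk at least $\varepsilon_0$ for some well-specified population.*

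Both the choice of loss and the unlabeled queries matter.

**Proposition 1.** *(a) Replace the logistic loss by classification error. For infinitely many $K$, some family of rank-$K$ models requires $n\ge K^{\Omega(\log K/(\log\log K)^2)}$ for excess risk below $0.2$, for any $N$.*

*(b) Keep the logistic loss, but hide the training users' unanswered queries. For infinitely many $K$, some family of $K$-prototype models with $B=3$ requires $n>2^{K/2-3}$ for excess risk below $0.06$, for any $N$.*

## 4 Related Work

**Preference learning.** Canal et al. (2022) learn a shared metric when the number of comparisons per user is of the order of the item dimension. Wang et al. (2024) show that fewer comparisons on generic items need not identify it. Chen et al. (2025) reduce the per-user cost to $\tilde O(K)$, building on Maurer et al. (2016). Their bound covers all bounded Lipschitz losses and uses a proper learner. Ours gives up both properties, and in return needs two answers per training user and allows arbitrary query distributions.

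**Few samples per task.** The closest distribution-free result is that of Aliakbarpour et al. (2024). They learn a $K$-dimensional linear representation for noiseless halfspaces from $K+2$ samples per task, using a number of tasks exponential in $K$. Their agnostic result uses $\tilde O(K/\varepsilon^2)$ samples per task. Even and Massoulié (2025) treat convex losses with $\tilde\Omega(K)$ samples per task. They also treat noiseless linear regression with one sample per task and exponentially many tasks.

**Moment methods.** Two-sample moment estimators are standard for linear regression (Kong et al., 2020; Duchi et al., 2022). Niu et al. (2024) extend them to logistic models with Gaussian inputs. Their regression lower bound has the same $K^2d$ scaling as Theorem 4(c). Cai et al. (2026) allow task-dependent links. These works recover a linear subspace in a well-specified model, which Theorems 1 and 2 do not assume. Diakonikolas and Kane (2020) use moments to build small covers of the parameters of latent variable models.

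**Techniques.** Several ingredients of our proofs are borrowed.

- Posterior resampling combined with a rank bound follows Russo and Van Roy (2016). The passage from Bayesian to worst-case guarantees is as in Bubeck et al. (2015).
- The chain-rule arguments follow Yang and Barron (1999) and Raghavendra and Tan (2012).
- Patrini et al. (2016) exploit the splitting in Eq. (1), and Kakade et al. (2011) use the link inequality behind Corollary 1.
- Theorem 3 combines the small and large tasks of Kong et al. (2020) with online learning of a feature matrix (Bullins et al., 2019).
- Proposition 1(a) uses the interpolation argument of Alman and Williams (2017).

To our knowledge, the new ingredients are the cohort code in Theorem 1, the width recursion in Theorem 2 and the construction in Theorem 5.

## 5 Conclusions

For finite families of bounded low-rank models under logistic loss, users who each give two answers and some unlabeled queries can bear every sample cost that grows with the shared model. For prototype models, we determined the optimal sample sizes at fixed accuracy and score bound.

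Three questions remain open. For general rank $K$, the cost for a new user lies between $K\cdot2^{\Omega(\sqrt{\log K})}$ and $\tilde O(K^2)$. We do not know whether the exponential factor in Theorem 2 is needed. Finally, the learners in Theorems 1 and 2 come from a minimax argument, and we have an efficient algorithm only in the setting of Theorem 3.

## A Proofs

Sections A.1–A.3 prove the upper bounds, and Section A.4 proves the lower bounds. Section A.5 states the published results that we use.

**Additional notation.** In Sections A.1 and A.2, let $L=n+1$, and give $\mathbb R^L$ the inner product $\langle v,v'\rangle=\frac1L\sum_av_av_a'$. Norms, traces and Gaussian widths refer to this inner product. We write $y\otimes y$ for the operator $v\mapsto\langle y,v\rangle y$. Let

$$\bar A(v)=\frac1L\sum_aA(v_a),\qquad\bar\ell(y,v)=\bar A(v)-\tfrac12\langle y,v\rangle.$$

In these two sections we prove excess risk $O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

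### A.1 Generalization for low-rank models

#### A.1.1 Proof of Theorem 1

**Step 1: reduction to a prior.** Consider learners with outputs in $[\varepsilon/4,1-\varepsilon/4]$. There are countably many possible observations, so these learners form a compact convex set in the product topology. The excess risk is convex and continuous on this set. Any learner can be moved into the set by $\hat p\mapsto\varepsilon/4+(1-\varepsilon/2)\hat p$, which adds at most $\varepsilon$ to its loss.

By Lemma A.3, it is enough to fix a finitely supported prior on populations and find a learner with average excess risk $O(\varepsilon)$.

Draw $\eta$ from this prior, and let $S\in\mathcal M$ be an optimal model for $\eta$. Being bounded and finite-dimensional, $S$ has a finite $\varepsilon$-net in the supremum norm. Assign each user their best score in this net. Let $y\in\{\pm1\}^L$ be the new user's answers, and let $s\in\mathbb R^L$ be their assigned score evaluated at their queries. Then

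$$\mathbb E\,\bar\ell(y,s)\le\mathbb E\,\mathrm{OPT}(\eta)+\varepsilon.\tag{2}$$

**Step 2: second moments.** Let $D_j$ consist of the $L$ queries and first two answers of user $j$, for $j\le N+1$. By the chain rule, $\sum_jI(S;D_j\mid D_{<j})\le\log|\mathcal M|$. Hence some $j$ satisfies

$$I(S;D_j\mid D_{<j})\le\iota:=\frac{\log|\mathcal M|}N\le\frac{\varepsilon^4}{B^4K}.$$

Users are exchangeable, so the new user can play the role of user $j$. Let $G$ consist of $D_{<j}$ and the new user's $L$ queries. Our learner outputs

$$\hat p=\Pr(y_L=1\mid G,y_{<L}).$$

The new user's $L$ pairs are exchangeable too. Therefore $I(S;y_a,y_b\mid G)\le\iota$ for all $a\ne b$. Define

$$C=\mathbb E[y\otimes y\mid G],\qquad C_S=\mathbb E[y\otimes y\mid S,G].$$

Both operators have trace one. The matrix of $y\otimes y$ has entries $y_ay_b/L$, so its diagonal is constant. Pinsker's inequality, applied to each off-diagonal entry, gives

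$$\mathbb E\|C_S-C\|_F^2\le2\iota.\tag{3}$$

**Step 3: the imaginary cohort.** Let

$$T=\left\lceil B^2K\,\big(4+2\log(L+1)\big)/\varepsilon^2\right\rceil.$$

The ellipsoid $\{C^{1/2}v:\|v\|\le B\}$ has Gaussian width at most $B\sqrt{\operatorname{tr}C}=B$. By Lemma A.4, it has a $(B/\sqrt T)$-net of size $e^{O(T)}$, which depends only on $G$. Define the *code* of $v$ to be a net point nearest to $C^{1/2}v$.

Let $(y^1,s^1)=(y,s)$. Extend it to a sequence $(y^t,s^t)_{t\le T}$ that is i.i.d. given $(S,G)$. Let $W$ be the list of codes of $s^1,\dots,s^T$. Given $G$, it takes at most $e^{O(T^2)}$ values.

Next draw $(\tilde s^1,\dots,\tilde s^T)$ from the conditional law of $(s^1,\dots,s^T)$ given $(W,G)$, conditionally independently of everything else. Put $\Delta_t=s^t-\tilde s^t$. The vectors $s^t$ and $\tilde s^t$ have the same code, and each of the two lists comes from a single rank-$K$ model. Therefore

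$$\|\Delta_t\|\le2B,\qquad\langle\Delta_t,C\Delta_t\rangle\le\frac{4B^2}T,\qquad\dim\operatorname{span}\{\Delta_t\}\le2K.\tag{4}$$

Lemma A.1 deduces that $\mathbb E\langle y,\Delta_1\rangle\le7\varepsilon$.

**Step 4: removing the cohort.** Let $g=\mathbb E[s\mid W,G]$. Jensen's inequality gives $\mathbb E\bar A(g)\le\mathbb E\bar A(s)$. Conditional independence gives $\mathbb E\langle y,g\rangle=\mathbb E\langle y,\tilde s^1\rangle$. Hence

$$\mathbb E\,\bar\ell(y,g)\le\mathbb E\,\bar\ell(y,s)+\tfrac12\mathbb E\langle y,\Delta_1\rangle\le\mathbb E\,\bar\ell(y,s)+4\varepsilon.$$

By Lemma A.2, the learner's expected loss is at most $\mathbb E\bar\ell(y,g)+O(T^2/L)$. The assumption on $n$ ensures that $T^2/L\le\varepsilon$. Eq. (2) completes the proof. $\square$

#### A.1.2 Key lemmas

**Lemma A.1.** *In Step 3, $\mathbb E\langle y,\Delta_1\rangle\le7\varepsilon$.*

*Proof.* The construction is invariant under permutations of the cohort. So $\mathbb E\langle y^t,\Delta_t\rangle$ does not depend on $t$.

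Let $\hat C=\frac1T\sum_ty^t\otimes y^t$, and let $\Lambda$ be the positive part of the largest eigenvalue of $T(\hat C-2C_S)$. Apply Lemma A.5 conditionally on $(S,G)$. It gives $\mathbb Ee^\Lambda\le L+1$, and so $\mathbb E\Lambda\le\log(L+1)$. By definition,

$$\hat C\preceq2C+2(C_S-C)+\frac\Lambda TI.\tag{5}$$

Let $\Pi$ project onto $V=\operatorname{span}\{\Delta_t\}$. Let $M=I+T\,\Pi C\Pi$, viewed as an operator on $V$. Eq. (4) gives $\langle\Delta_t,M\Delta_t\rangle\le8B^2$. For any $\beta>0$, it follows that

$$2\langle y^t,\Delta_t\rangle\le\beta^{-1}\langle\Pi y^t,M^{-1}\Pi y^t\rangle+8\beta B^2.$$

The inner product on the right averages over $t$ to $\operatorname{tr}(M^{-1}\Pi\hat C\Pi)$. We have $\dim V\le2K$ and $M^{-1}\preceq I$, and the eigenvalues of $M^{-1}\Pi C\Pi$ are at most $1/T$. So Eq. (5) gives

$$\operatorname{tr}(M^{-1}\Pi\hat C\Pi)\le\frac{4K}T+2\sqrt{2K}\,\|C_S-C\|_F+\frac{2K\Lambda}T.$$

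This holds pointwise, so the dependence of $V$ on the cohort is harmless. By Eq. (3), the right side has expectation at most

$$\frac{K(4+2\log(L+1))}T+4\sqrt{K\iota}\le\frac{5\varepsilon^2}{B^2}.$$

Taking $\beta=\varepsilon/B^2$ gives $2\,\mathbb E\langle y,\Delta_1\rangle\le13\varepsilon$. $\square$

**Lemma A.2.** *Let $W$ take at most $e^b$ values for each value of $G$, and let $g\in\mathbb R^L$ be a function of $(W,G)$. Then the learner of Step 2 has expected loss at most $\mathbb E\bar\ell(y,g)+b/L$. With $z_a=\mathbf 1\{y_a=1\}$, it also satisfies*

$$\mathbb E(z_L-\hat p)^2\le\mathbb E\|z-g\|^2+\frac b{2L}.$$

*Proof.* The expected loss is the conditional entropy $H(y_L\mid y_{<L},G)$. By exchangeability, it equals $H(y_a\mid y_{-a},G)$ for every $a$, where $y_{-a}$ denotes all the other answers. This is at most $H(y_a\mid y_{<a},G)$. Summing over $a$,

$$L\cdot H(y_L\mid y_{<L},G)\le H(y\mid G)\le b+\sum_aH(y_a\mid W,G)\le b+L\,\mathbb E\bar\ell(y,g).$$

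For the second claim, exchangeability likewise gives $\mathbb E(z_L-\hat p)^2\le\mathbb E(z_a-\mathbb E[z_a\mid y_{<a},G])^2$. By orthogonality and Pinsker's inequality, conditioning also on $W$ lowers the right side by at most $\frac12I(W;y_a\mid y_{<a},G)$. After that conditioning, the error is at most $\mathbb E(z_a-g_a)^2$. Now average over $a$ and use $I(W;y\mid G)\le b$. $\square$

#### A.1.3 Proof of Corollary 1

Apply Lemma A.3 to the squared error, over populations of the stated form. In Steps 2 and 3, use the true model $S$ and the true score $s$, and let each cohort member carry their link $h^t$.

The links have an $(\varepsilon/B)$-net in the supremum norm of log-size $O(B^2/\varepsilon)=O(T)$. Append the nearest net point to each code, and resample the links together with the scores. Then $W$ still takes $e^{O(T^2)}$ values, and the proof of Lemma A.1 is unchanged.

Drop the superscript $1$, and write $p=h(s)$ and $\tilde p=\tilde h(\tilde s)$. Given $G$ and all the scores and links, $y$ has mean $2p-1$. The pairs $(s,h)$ and $(\tilde s,\tilde h)$ are exchangeable. Hence

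$$7\varepsilon\ge\mathbb E\langle2p-1,s-\tilde s\rangle=\mathbb E\langle p-\tilde p,s-\tilde s\rangle\ge\mathbb E\|h(s)-h(\tilde s)\|^2-4\varepsilon.$$

The last step uses $\|h-\tilde h\|_\infty\le2\varepsilon/B$. It also uses $(h(a)-h(a'))(a-a')\ge(h(a)-h(a'))^2$, which holds for nondecreasing $1$-Lipschitz $h$.

Thus $g=\mathbb E[p\mid W,G]$ satisfies $\mathbb E\|p-g\|^2=\frac12\mathbb E\|p-\tilde p\|^2=O(\varepsilon)$. Apply the second part of Lemma A.2, and subtract the noise variance $\mathbb E\,p_L(1-p_L)$ from both sides. $\square$

### A.2 Generalization for prototype models

*Proof of Theorem 2.* Repeat Steps 1 and 2 above. We will replace $s$ by an almost equally good score, taken from a set of small Gaussian width that depends only on $G$.

**A convex problem without labels.** Let $r=\lceil B^2K/\varepsilon^2\rceil$, and let $P$ project onto the top $r$ eigenvectors of $C$. On $\ker P$, we have $C\preceq I/r$.

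Condition on $(S,G)$. Write $s=\sum_kw_k\phi_k$, where $\phi_k\in\mathbb R^L$ are the prototypes and $w$ is a random point of the simplex. Let $\pi_k=\mathbb E[w_k\mid S,G]$, and discard the indices with $\pi_k=0$. Give $(\ker P)^K$ the squared norm $\sum_k\pi_k\|\psi_k\|^2$. Consider minimizing

$$J(\psi)=\mathbb E\Big[\bar A\Big(Ps+\sum_kw_k\psi_k\Big)\,\Big|\,S,G\Big]\quad\text{subject to }\|\psi_k\|\le B\text{ for all }k.$$

The function $J$ is convex. It is $\frac14$-smooth because $\|\sum_kw_k\psi_k\|^2\le\sum_kw_k\|\psi_k\|^2$. The point $\psi_k=(I-P)\phi_k$ is feasible, and has value $\mathbb E[\bar A(s)\mid S,G]$.

Run $\tau=\lceil B/\sqrt\varepsilon\rceil$ steps of the method in Lemma A.6, starting from $0$. Set $\hat s=Ps+\sum_kw_k\psi_k^\tau$. Then

$$\mathbb E\bar A(\hat s)\le\mathbb E\bar A(s)+\varepsilon/2.$$

**The term with labels.** The vector $s-\hat s=\sum_kw_k\big((I-P)\phi_k-\psi_k^\tau\big)$ has norm at most $2B$. It lies in a subspace of $\ker P$ that has dimension at most $K$ and is determined by $(S,G)$. Let $\Pi$ project onto this subspace. By Eq. (3),

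$$\mathbb E\langle y,s-\hat s\rangle\le2B\sqrt{\mathbb E\operatorname{tr}(\Pi C_S)}\le2B\sqrt{K/r+\sqrt{2K\iota}}\le4\varepsilon.$$

Consequently, $\mathbb E\bar\ell(y,\hat s)\le\mathbb E\bar\ell(y,s)+3\varepsilon$.

**The width of the iterates.** Let $Q$ be the ball of radius $B$ in the range of $P$. Starting from $U_0=\{0\}$, define the following Minkowski combinations, with $A'$ applied coordinatewise:

$$Z_j=2U_j-U_j,\qquad\Gamma_j=\operatorname{conv}\{(I-P)A'(v):v\in Q+Z_j\},\qquad U_{j+1}=Z_j-4\Gamma_j.$$

These sets are compact and convex, contain $0$, and depend only on $G$. Also $U_j\subseteq U_{j+1}$.

We show by induction that every block of $\psi^j$ lies in $U_j$. Suppose this holds up to step $j$. The blocks of the next extrapolated point $\xi$ then lie in $Z_j$. The $k$-th block of $\nabla J(\xi)$ is

$$\mathbb E\Big[\frac{w_k}{\pi_k}(I-P)A'\Big(Ps+\sum_lw_l\xi_l\Big)\,\Big|\,S,G\Big].$$

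This is an average of points of $\Gamma_j$. So the blocks of $\xi-4\nabla J(\xi)$ lie in $U_{j+1}$. Projection multiplies each block by a number in $[0,1]$, which keeps it in $U_{j+1}$. This completes the induction, and shows that $\hat s\in Q+U_\tau$.

The map $v\mapsto(I-P)A'(v)$ is $\frac14$-Lipschitz, and $\operatorname{wd}(Q)\le B\sqrt r$. Lemma A.4 gives

$$\operatorname{wd}(U_{j+1})\le3\operatorname{wd}(U_j)+\big(B\sqrt r+3\operatorname{wd}(U_j)\big).$$

Hence $\operatorname{wd}(Q+U_\tau)\le6^\tau B\sqrt r$. So $Q+U_\tau$ has an $\varepsilon$-net of log-size $b=O(36^\tau B^2r/\varepsilon^2)$.

Let $W=g$ be a net point nearest to $\hat s$. Then $\bar\ell(y,g)\le\bar\ell(y,\hat s)+\varepsilon$. Since $B^4/\varepsilon^5\le(B/\sqrt\varepsilon)^{10}$, the assumption on $n$ gives $b/L\le\varepsilon$. Lemma A.2 and Eq. (2) prove the first claim.

**Norm-bounded heads.** Let $U$ be the isometry of Lemma A.7. By the Hahn–Banach theorem, the functional $Uw\mapsto\langle w,\phi(x)\rangle$ is represented by a vector $f(x)\in\mathbb R^{2K}$ with $\|f(x)\|_\infty\le c/\sqrt K$. Moreover, $\|Uw\|_1\le\sqrt{2K}B$. So every score lies in the convex hull of the $4K$ functions $\pm\sqrt{2K}Bf_j$. These are bounded by $O(B)$, and the first claim applies. $\square$

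### A.3 Continual personalization

*Proof of Theorem 3.* Let $a_t=\mathbb E[y\phi(x)\mid u_t]$, so that $\|a_t\|\le1$. Let $C=\mathbb Ea_ta_t^\top$ and $e_t=\hat a_t-a_t$. The true loss of user $t$ is

$$R_t(s)=\hat R_t(s)+\tfrac12\langle e_t,s\rangle.$$

The estimate $\hat C$ is unbiased, and $\mathbb E\|\hat C-C\|_F^2\le D^2/N\le1/n^2$. Since $\operatorname{tr}C\le1$, Weyl's inequality gives $\|(I-P)C(I-P)\|_{\rm op}\le1/n+2\|\hat C-C\|_F$. Given the user, $\hat a_t$ has mean $Pa_t$ and covariance at most $P/n$. So, given the training data and the earlier users,

$$\mathbb E\,e_te_t^\top\preceq\lambda I,\qquad\mathbb E\|\hat a_t\|^2\le2,\tag{6}$$

where $\lambda=2/n+2\|\hat C-C\|_F$ satisfies $\mathbb E\lambda\le4/n$. By Markov's inequality, a user is skipped with probability at most $2\varepsilon$. A skipped user has loss $\log2$.

Fix a benchmark model, and a score $s_t^*$ from it for each user. Whitening gives $\|s_t^*\|\le B$. Let $\Pi$ project onto the model's span, and let $M^*=\Pi/K$.

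For a user who is not skipped, the optimality of $v$ gives $s_t=-M_tg_t/(2\gamma)$. Convexity of $\hat R_t$ gives

$$R_t(s_t)-R_t(s_t^*)\le-\frac{g_t^\top M_tg_t}{2\gamma}+B\|\Pi g_t\|-\frac{e_t^\top M_tg_t}{4\gamma}+\frac B2\|\Pi e_t\|.$$

We use the two inequalities

$$B\|\Pi g_t\|\le\frac{g_t^\top M^*g_t}{4\gamma}+\gamma KB^2,\qquad-e_t^\top M_tg_t\le g_t^\top M_tg_t+\tfrac14e_t^\top M_te_t.$$

They yield

$$R_t(s_t)-R_t(s_t^*)\le\frac{g_t^\top(M^*-M_t)g_t}{4\gamma}+\gamma KB^2+\frac{e_t^\top M_te_t}{16\gamma}+\frac B2\|\Pi e_t\|.\tag{7}$$

For a skipped user, Eq. (7) holds with $\log2$ added on the right. By Eq. (6), the last three terms have expectations at most $\varepsilon$, $\varepsilon/4$ and $\varepsilon$.

For the first term, projection is nonexpansive, so

$$\|M_{t+1}-M^*\|_F^2\le\|M_t-M^*\|_F^2-2\alpha\,g_t^\top(M^*-M_t)g_t+\alpha^2\|g_t\|^4.$$

We have $\|M^*\|_F^2\le1/K$. We also have $\|g_t\|^2\le\frac12(1+\|\hat a_t\|^2)$ and $\|g_t\|^2\le1/\varepsilon$, so $\mathbb E\|g_t\|^4\le3/(2\varepsilon)$. Telescoping gives

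$$\frac1T\sum_t\mathbb E\,\frac{g_t^\top(M^*-M_t)g_t}{4\gamma}\le\frac1{4\gamma}\cdot\frac2{\sqrt{\varepsilon KT}}\le\frac\varepsilon2.$$

The total is at most $(\frac12+1+\frac14+1+2\log2)\,\varepsilon<5\varepsilon$. $\square$

### A.4 Lower bounds

In each construction we draw a hidden parameter at random, and bound the average excess risk. Queries are uniform unless stated otherwise, so unanswered queries carry no information. Given two queries, the law of their answers is determined by its first and second moments.

*Proof of Theorem 4.* All scores will be $\pm1$. A BTL answer with such a score has entropy below $\log2-0.11$.

(a) Let $|\mathcal X|\ge2n$, and draw $\zeta\in\{\pm1\}^{\mathcal X}$ uniformly. Each user has score $\zeta$ or $-\zeta$, with equal probability. A single answer is uniform, so the training data are independent of $\zeta$.

With probability at least $\frac12$, the last query is one that the new user has not answered. Its answer is then uniform given the data. So the excess risk is at least $0.055$.

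(b) Let $K=2^{k+1}$ and $\mathcal X=\{0,1\}^k$, with $\zeta$ as before. Each user picks uniformly among the $K$ scores $\pm\zeta_x(-1)^{a\cdot x}$, where $a\in\{0,1\}^k$.

Answers have mean zero. Their correlation is $0$ at distinct queries and $\tanh^2(\frac12)$ at equal queries. So the training data are again independent of $\zeta$. The new user's score vector is uniform and $n\le|\mathcal X|/2$, so the argument of (a) applies.

(c) Let $K=2k$ and $\mathcal X=[d]$. Draw $\phi_1,\dots,\phi_k\in\{\pm1\}^d$ uniformly. Each user picks uniformly among the scores $\pm\phi_i$.

At equal queries, the law of the two answers does not depend on $\phi$. At distinct queries, they have uniform marginals and correlation

$$m=\tanh^2(\tfrac12)\,\frac1k\sum_i\phi_i(x_1)\phi_i(x_2).$$

Their KL divergence from the uniform law is at most $m^2$, and $\mathbb Em^2\le1/k$. So the training data carry at most $N/k$ nats about $\phi$.

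Reveal the new user's index $i$ and sign. The rows of $\phi$ are independent, so the training data carry at most $N/k^2$ nats about $\phi_i$, on average over $i$. The user's own answers add at most $n$ nats.

The coordinates of $\phi_i$ are independent too. So all the data carry at most $(N/k^2+n)/d\le0.05$ nats about the score at the last query. The last answer therefore has conditional entropy at least $\log2-0.05$, and the excess risk exceeds $0.06$. $\square$

*Proof of Theorem 5.* We hide a rank-$K$ term in the scores, and use the cubic part of the link to cancel it from the second moments.

**The construction.** Let $q=2^b$ and $d=2b$, with $b\ge1$. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Let $\Omega=\{0,1\}^d\subseteq\mathbb F_q^d$, so that $|\Omega|=q^2$.

A query is a triple $(j,t,\kappa)\in(\Omega\setminus\{0\})\times\mathbb F_q\times\mathbb F_q^d$. Its *cell* is $i=(j,\kappa+\mathbb F_qj)$. There are $(q^2-1)q^{d-1}$ cells. The hidden parameter $\theta$ consists of an independent uniform function $\theta_i:\mathbb F_q\to\{\pm1\}$ for each cell.

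A user consists of $v\in\Omega$, $\lambda\in\mathbb F_q^d$ and signs $\zeta$, $(\xi_t)$, $(\rho_i)$, all uniform and independent. At a query, put $z=\lambda+tv$ and $\omega=\mathbf 1\{j\cdot v=0\}$. Note that $j\cdot v\in\{0,1\}$. Define four signs:

$$f_1=\zeta\xi_t\chi(\kappa\cdot z),\quad f_2=\rho_i,\quad f_3=\zeta\rho_i\theta_i(j\cdot\lambda),\quad f_4=\xi_t\chi(\kappa\cdot z)\theta_i(j\cdot z).$$

For a constant $e\in(0,1)$ chosen below, the user follows BTL with score

$$s=2\big(f_1+\omega(f_2+f_3)+ef_4\big).$$

The model for $\theta$ consists of all these scores. They are bounded by $8$.

**The rank.** The term $f_1$ is a function of $(t,\kappa)$. The term $\omega(f_2+f_3)$ is a function of the cell. The term $f_4$ is a linear combination of the $q^{d+1}$ functions

$$\mathbf 1\{t=t'\}\,\chi(\kappa\cdot z')\,\theta_i(j\cdot z'),\qquad(t',z')\in\mathbb F_q\times\mathbb F_q^d.$$

So each model has rank $K=3q^{d+1}$. Since $\log_2K\le5b^2$, it suffices to treat $n\le qK/8$.

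**The cancellation.** The mean answer is $\tanh(s/2)$. When $\omega=0$, it is an odd function of $(f_1,f_4)$. So it equals $a_0f_1+b_0f_4$, with

$$b_0=\tfrac12\big(\tanh(1+e)-\tanh(1-e)\big).$$

When $\omega=1$, we have $j\cdot z=j\cdot\lambda$, and hence $f_4=f_1f_2f_3$. The mean answer is then an odd function of $(f_1,f_2,f_3)$. So it equals $a_1f_1+a_2(f_2+f_3)+b_1f_4$, with

$$b_1=\tfrac14\tanh(3+e)-\tfrac34\tanh(1-e).$$

The sum $b_0+b_1$ is negative at $e=0$ and positive at $e=1$. Choose $e\in(0,1)$ at which it vanishes. Then $b_0>0$, and the mean answer is

$$a_\omega f_1+a_2\omega f_2+a_2\omega f_3-b_0(-1)^{j\cdot v}f_4.\tag{8}$$

**The training data are independent of $\theta$.** Each term of Eq. (8) has mean zero over users. Now multiply the expressions at two queries $(j,t,\kappa)$ and $(j',t',\kappa')$, and average over users.

- A product of terms with different indices changes sign when we flip $\zeta$, or when we flip all the $\rho_i$. So it has mean zero.
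- The products involving $f_1f_1'$ and $f_2f_2'$ do not depend on $\theta$.
- The product involving $f_3f_3'$ has mean zero unless the cells agree. In that case $f_3f_3'=1$.
- The product involving $f_4f_4'$ has mean zero unless $t=t'$. In that case $z$ is uniform and independent of $v$, so averaging over $v$ gives zero unless $j=j'$. What remains is $b_0^2\,\mathbb E_z\big[\chi((\kappa+\kappa')\cdot z)\,\theta_i(j\cdot z)\,\theta_{i'}(j\cdot z)\big]$. Any function of $j\cdot z$ is a combination of the characters $\chi(a\,j\cdot z)$ with $a\in\mathbb F_q$. So this vanishes unless $\kappa+\kappa'\in\mathbb F_qj$. In that case $i=i'$, and the two factors of $\theta$ cancel.

Thus neither the first nor the second moments depend on $\theta$.

**The new user.** Reveal all the new user's variables to the learner. The score at a query then depends on $\theta$ only through the bit $\theta_i(j\cdot z)$.

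With probability $\frac12$, the last query has $\omega=0$, so that $j\cdot z=j\cdot\lambda+t$. Another query then uses the same bit only if it has the same cell and the same $t$. This happens with probability $1/((q^2-1)q^d)$. Moreover, $n\le\frac38q^{d+2}\le\frac12(q^2-1)q^d$.

So with probability at least $\frac14$, the last query has $\omega=0$ and its bit is uniform given the data. Its mean answer is then $a_0f_1\pm b_0$, with equal probabilities. By Pinsker's inequality, the conditional excess loss is at least $b_0^2/2$. Take $\varepsilon_0=b_0^2/8$. $\square$

*Proof of Proposition 1.* In both parts, let $\mathcal X=\{0,1\}^k$ and $n\le2^{k-1}$, and draw $\zeta\in\{\pm1\}^{\mathcal X}$ uniformly.

(a) Users answer $\pm\zeta_x(-1)^{a\cdot x}$ without noise, with $a$ and the sign uniform. As in Theorem 4(b), every learner errs with probability at least $\frac14$.

The integer $a\cdot x$ is $\mathrm{Binomial}(k,\frac14)$. By Chebyshev's inequality, it lies within $2\sqrt k$ of $k/4$ with probability at least $\frac{61}{64}$. Some polynomial of degree at most $4\sqrt k$ agrees with $(-1)^m$ at all integers $m$ in this window.

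Let the model for $\zeta$ consist of the functions $\zeta_xp(x)$, where $p$ has degree at most $4\sqrt k$ and is bounded by $1$ on $\mathcal X$. After rescaling the interpolating polynomial, we see that the benchmark error is at most $\frac3{64}$. The model has rank $K=\lceil(k+1)^{4\sqrt k}\rceil$, and $2^{k-1}=K^{\Omega(\log K/(\log\log K)^2)}$.

(b) Let $d=2^k$ and $p=d/(3d-2)$. A fraction $p$ of users have uniform queries and answer $\pm\zeta_x$, with a uniform sign. Each other user picks a uniform pair $x\ne x'$ and draws queries uniformly from that pair. This user's two fixed answers are uniform subject to $y_xy_{x'}=-\zeta_x\zeta_{x'}$.

Since $p(1-1/d)=(1-p)/2$, two distinct queries are equally likely to come from either kind of user. Their answers are therefore uniform and independent. Equal queries get equal, uniform answers. So the training data are independent of $\zeta$. Users of the first kind alone force a loss of at least $\frac13\cdot\frac12\log2>0.115$.

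Take the $K=2k+4$ prototypes $\pm3\zeta_x$, $\pm3$ and $\pm3(-1)^{x_j}$ for $j\le k$. Every user's answers agree in sign with one of them. Hence $\mathrm{OPT}\le\log(1+e^{-3})<0.049$. $\square$

### A.5 Auxiliary lemmas

**Lemma A.3** (Fan, 1953). *Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. Suppose $F:X\times Y\to\mathbb R$ is convex and continuous in its first argument, and concave in its second. Then $\min_X\sup_YF=\sup_Y\min_XF$.*

**Lemma A.4** (Gaussian width; Vershynin, 2018, Chapter 7). *For a bounded set $U$ in a Euclidean space, let $\operatorname{wd}(U)=\mathbb E\sup_{v\in U}\langle\gamma,v\rangle$, where $\gamma$ is standard Gaussian.*

1. *Width is positively homogeneous, additive under Minkowski sums, and unchanged by negation and convex hulls.*
2. *(Sudakov–Fernique) A $\lambda$-Lipschitz map multiplies the width by at most $\lambda$.*
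3. *(Sudakov) $U$ has a $\delta$-net of log-size at most $c\operatorname{wd}(U)^2/\delta^2$.*

**Lemma A.5.** *Let $Y_t$ be finitely many independent symmetric $L\times L$ random matrices with $0\preceq Y_t\preceq I$. Then $\mathbb E\operatorname{tr}\exp\big(\sum_t(Y_t-2\mathbb EY_t)\big)\le L$.*

*Proof.* Tropp (2012, Corollary 3.3) shows that $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y)$ for any fixed symmetric $H$. Apply this to each $Y_t$ in turn. Then use $\log\mathbb Ee^{Y_t}\preceq\mathbb Ee^{Y_t}-I\preceq2\mathbb EY_t$ and the monotonicity of $\operatorname{tr}\exp$. $\square$

**Lemma A.6** (Beck and Teboulle, 2009, Theorem 4.4). *Let $J$ be convex and $\beta$-smooth on a Euclidean space, and let $\psi^*$ minimize it over a compact convex set containing $0$. There are universal weights $\vartheta_j\in[0,1)$ for which the iteration*

$$\xi^1=\psi^0=0,\qquad\psi^j=\operatorname{Proj}\big(\xi^j-\nabla J(\xi^j)/\beta\big),\qquad\xi^{j+1}=\psi^j+\vartheta_j(\psi^j-\psi^{j-1})$$

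*satisfies $J(\psi^\tau)-J(\psi^*)\le2\beta\|\psi^*\|^2/(\tau+1)^2$.*

**Lemma A.7** (Kashin, 1977). *For every $K$, there is a linear isometry $U:\mathbb R^K\to\mathbb R^{2K}$ such that $\|Uw\|_1\ge\sqrt K\,\|w\|_2/c$ for all $w$.*
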